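# A short validity proof for the partial route activation function of Hoogendoorn and Spliet

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the partial route activation function of Hoogendoorn and Spliet is valid. That is, on a feasible integer routing solution it equals 1 if some route adheres to the partial route, and it is nonpositive otherwise. As in the original theorem, no two consecutive sets of the partial route may both contain several customers. The proof consists of one weighted sum of degree and subtour elimination inequalities, with multipliers 1 and 1/2. The same sum explains the coefficients of the function.

## 1 Introduction

In the vehicle routing problem with stochastic demands (VRPSD), routes are planned before demands are known, and a vehicle that needs more goods must return to the depot at additional cost. Integer L-shaped methods bound the expected value of this cost from below by linear inequalities, among which are the partial route inequalities. Such an inequality relies on an activation function, an affine function that detects whether a solution contains a route of a prescribed shape. In this paper, we simplify the proof that the activation function of Hoogendoorn and Spliet (2022) does this correctly.

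Partial routes originate with Hjorring and Holt (1999), who consider a single vehicle. Laporte et al. (2002) propose an activation function for multiple vehicles, and Jabali et al. (2014) propose one for more general partial routes. Hoogendoorn and Spliet (2022) give counterexamples to both functions and replace them by a function $W_h$. The validity of $W_h$ is their Theorem 7, which their Appendix F calls the main theorem. It underlies both their partial route inequalities and their partial route-split inequalities. We prove this theorem with the same coefficients and for the same partial routes. Their other results are not our subject.

We know of two earlier proofs, which are compared with ours in Table 1. The original proof cuts $W_h$ into pieces of several types. It bounds each type, determines when the bounds are attained, and reassembles the pieces in cases that depend on the length of the partial route and the positions of its singletons.

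The closest work is that of Ota and Fukasawa (2026, Appendices C and D), who give a simpler derivation in stages. They first establish an auxiliary activation function, which detects an adhering subroute, by an argument that splits the partial route around one of its sets. They then add nonpositive terms to detect an entire route. Finally, they verify that the result is equivalent to $W_h$.

Table 1: Proofs of the validity of $W_h$.

| Paper | Intermediate results | Remaining argument |
|---|---|---|
| Hoogendoorn and Spliet (2022) | Nine lemmas | Decomposition of $W_h$ by cases |
| Ota and Fukasawa (2026) | Basic inequalities, and validity of an activation function for subroutes | Extension to entire routes, and identification with $W_h$ |
| This paper | Basic inequalities | One weighted sum |

Both earlier proofs combine degree and subtour elimination constraints and examine when they are tight, and we take this idea from them. Moreover, our inequality (7) is inequality (30) of Hoogendoorn and Spliet (2022), who use it to compare $W_h$ with the function of Jabali et al. (2014). We include its proof. Multipliers of 1/2 are themselves a classical device for the traveling salesman problem, see Chvátal (1973).

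Our contribution is the choice of the weighted sum. It leaves a strictly positive multiple of the subtour slack of *every* customer set of the partial route. All these slacks therefore vanish at once when $W_h$ equals 1. No auxiliary activation function, splitting of the partial route, or enumeration of equality cases is needed.

Section 2 contains the definitions, Section 3 contains the proof, and Section 4 concludes.

## 2 Problem description

We describe the feasible solutions in Section 2.1, partial routes in Section 2.2, and the function $W_h$ in Section 2.3. Demands and costs play no role in the theorem, so we omit them.

### 2.1 Feasible solutions

Consider the complete undirected graph with edge set $E$ on the depot $0$ and a set of customers $V'$. For $x\in\mathbb{R}^E$, we write $x(S)$ for the total value of the edges inside a vertex set $S$. Likewise, $x(S,T)$ is the total value of the edges between disjoint sets $S$ and $T$, and $x(\delta(S))$ is that of the edges with exactly one endpoint in $S$. The continuous relaxation consists of all $x\ge 0$ that satisfy the degree and subtour elimination constraints

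$$x(\delta(\{v\}))=2 \qquad \forall v\in V', \tag{1}$$

$$x(S)\le |S|-1 \qquad \forall S\subseteq V',\ S\neq\emptyset. \tag{2}$$

Its integer points are the *feasible integer solutions*. They represent the collections of routes from and to the depot that together visit every customer once. A route $(0,v,0)$ traverses its edge twice. Additional constraints, for instance on capacity or on the number of routes, only remove solutions, so our results continue to hold when these are imposed.

### 2.2 Partial routes

A *partial route* is a sequence $h=(U_0,\dots,U_b)$ with $b\ge2$ and $U_0=U_b=\{0\}$. Here $U_1,\dots,U_{b-1}$ are disjoint nonempty sets of customers, and of any two consecutive sets at least one is a singleton.

A route *adheres* to $h$ if, in one of its two orientations, it visits all of $U_1$, then all of $U_2$, and so on up to $U_{b-1}$, and visits no other customer. The order within each set is free.

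### 2.3 Partial route activation function

A function is a *partial route activation function* of $h$ if, for every feasible integer solution, it equals 1 when some route of the solution adheres to $h$, and is nonpositive otherwise.

This is the property established by Hoogendoorn and Spliet (2022, Appendix F), and it agrees with Definition 2 of Ota and Fukasawa (2026). The wording of the original definition could also be read as forbidding the value 1 at fractional points. In general no affine function meets that requirement. For $V'=\{1,2,3\}$ and $h=(\{0\},V',\{0\})$, it must equal 1 at the midpoint of the solutions $(0,1,2,3,0)$ and $(0,2,1,3,0)$.

Given $h$ and $x$, define

$$s_k=|U_k|-1-x(U_k)\quad (1\le k\le b-1),\qquad y_k=x(U_k,U_{k+1})-1\quad(0\le k\le b-1).$$

Thus $s_k\ge0$ is the slack of (2) for $U_k$, and $s_k=0$ if $U_k$ is a singleton. In this notation, the function of Hoogendoorn and Spliet (2022, equation (18)) is

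$$W_h(x)=\gamma+\sum_{k=0}^{b-1}\beta_k y_k-\sum_{k=1}^{b-1}\alpha_k s_k, \tag{3}$$

with the coefficients of Table 2. The last column of the table is used in the proof.

Table 2: Coefficients of $W_h$, and the coefficients $a_k$ of inequality (8).

| $b$ | $\gamma$ | $(\beta_0,\dots,\beta_{b-1})$ | $(\alpha_1,\dots,\alpha_{b-1})$ | $(a_1,\dots,a_{b-1})$ |
|---|---|---|---|---|
| $2$ | $0$ | $(1,0)$ | $(3)$ | not used |
| $3$ | $1$ | $(1,3,1)$ | $(4,4)$ | $(3,3)$ |
| $4$ | $1$ | $(1,2,2,1)$ | $(3,2,3)$ | $(\frac52,\frac32,\frac52)$ |
| $\ge5$ | $1$ | $(1,2,1,\dots,1,2,1)$ | $(3,2,1,\dots,1,2,3)$ | $(\frac52,1,\frac12,\dots,\frac12,1,\frac52)$ |

In the last row, the middle runs of $\alpha$ and $a$ have length $b-5$ and may be empty.

## 3 Validity of the partial route activation function

We first record the inequalities that we need, and then add them to obtain the theorem. Summing (1) over $U_k$ gives $x(\delta(U_k))=2|U_k|-2x(U_k)$, that is,

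$$x(\delta(U_k))=2+2s_k \qquad (1\le k\le b-1). \tag{4}$$

**Lemma 1.** *For a partial route $h$ with $b\ge3$, every $x$ in the continuous relaxation satisfies*

$$y_0+y_1\le 2s_1,\qquad y_{b-2}+y_{b-1}\le 2s_{b-1}, \tag{5}$$

$$y_1\le s_1+s_2,\qquad y_{b-2}\le s_{b-2}+s_{b-1}, \tag{6}$$

$$y_{k-1}+y_k\le s_k\qquad(2\le k\le b-2). \tag{7}$$

*Proof.* As $b\ge3$, the sets $U_{k-1}$ and $U_{k+1}$ are disjoint, so (4) gives $y_{k-1}+y_k\le2s_k$ for $1\le k\le b-1$. This proves (5). It also proves (7) if $U_k$ is a singleton, since then $s_k=0$. Otherwise $U_{k-1}$ and $U_{k+1}$ each consist of one customer, and (2) for $U_{k-1}\cup U_k\cup U_{k+1}$ gives

$$(y_{k-1}+1)+(|U_k|-1-s_k)+(y_k+1)\le|U_k|+1,$$

which is (7). Finally, (6) is (2) for $U_1\cup U_2$ and for $U_{b-2}\cup U_{b-1}$. □

**Theorem 1** (Hoogendoorn and Spliet, 2022, Theorem 7). *Let $h$ be a partial route and $x$ a feasible integer solution. Then $W_h(x)=1$ if some route of $x$ adheres to $h$, and $W_h(x)\le0$ otherwise.*

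*Proof.* If a route of $x$ adheres to $h$, then all $s_k$ are zero. Moreover, all $y_k$ are zero if $b\ge3$, and $y_0=1$ if $b=2$. Hence $W_h(x)=1$. Since $W_h(x)$ is an integer, it remains to find an adhering route under the assumption $W_h(x)\ge1$.

Let $b\ge3$. Add the inequalities (5) with multiplier $1$, and the inequalities (6) and (7) with multiplier $\frac12$. For $b=3$, the two inequalities in (6) coincide and both are counted. The sum is

$$\sum_{k=0}^{b-1}\beta_ky_k\le\sum_{k=1}^{b-1}a_ks_k, \tag{8}$$

with $\beta_k$ and $a_k$ as in Table 2. Since $a_k\le\alpha_k-\frac12$ and $s_k\ge 0$ for every $k$, we obtain

$$W_h(x)\le 1-\sum_{k=1}^{b-1}(\alpha_k-a_k)s_k\le1-\frac12\sum_{k=1}^{b-1}s_k. \tag{9}$$

Therefore $W_h(x)\ge1$ forces all $s_k$ to be zero. It also forces equality in (8), and hence in each of (5)–(7). Now (6) reads $y_1=0$, while (5) and (7) read $y_{k-1}+y_k=0$ for $1\le k\le b-1$. So all $y_k$ are zero.

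For $b=2$, equation (4) gives $y_0\le1+2s_1$, so that $W_h(x)=y_0-3s_1\le1-s_1$. Here $W_h(x)\ge1$ forces $s_1=0$ and $x(U_0,U_1)=2$.

In both cases, by (4), the boundary of each customer set $U_k$ is crossed exactly twice, once to $U_{k-1}$ and once to $U_{k+1}$. Every route contains the depot, so each separate visit to $U_k$ takes two crossings. All of $U_k$ is thus visited consecutively, between these two crossings. The route that enters $U_1$ from the depot therefore visits all of $U_1,\dots,U_{b-1}$ in this order and then returns to the depot. It adheres to $h$. □

## 4 Conclusion

The validity of $W_h$ follows from one weighted sum of inequalities that each involve at most three consecutive sets of the partial route. For $b\ge3$, this sum also accounts for the coefficients. The $\beta_k$ are the coefficients on the left of (8), and $\alpha_k=\lfloor a_k\rfloor+1$ is the smallest integer strictly above the corresponding coefficient on the right. The special values for $b=3$ and $b=4$ arise because the inequalities (5) and (6) at the two ends of the partial route overlap.
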